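# Self-Regulation and Chaos of Social Power in Networks with Individual Personalities and Dynamic Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DeGroot-Friedkin model, a group whose members appraise their social power accurately forgets its initial power distribution, even if the network changes between issues. This paper determines when this self-regulation survives personality. Each of $n\ge3$ individuals converts power into self-confidence through its own increasing $C^1$ bijection of $[0,1]$. The topology switches arbitrarily among strongly connected networks, with self-loops permitted and centralities bounded away from zero. First, we show that self-regulation is equivalent to one explicit inequality for each ordered pair of individuals, together with a nondegeneracy condition that is automatic for analytic personalities. Second, if a single pair violates the inequality, then some schedule of period two is bistable and some periodic schedule is chaotic, in the sense of having a topological horseshoe. On a constant network, by contrast, every trajectory approaches the set of equilibria. Last, accurate appraisal lies on the boundary of chaos even without self-loops. Groups with convex personalities are self-regulating, whereas two strictly concave personalities in an otherwise accurate group admit a chaotic periodic schedule, however slight their bias.

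## I. Introduction

A group that discusses a sequence of issues develops a distribution of influence among its members. The DeGroot-Friedkin model of Jia *et al.* [1] describes this process by combining opinion averaging [2] with reflected self-appraisal [3]. An individual's social power is its contribution to the consensus on one issue, and it becomes that individual's self-weight on the next.

Ye, Liu, Anderson, Yu and Başar [4] proved that this mechanism is *self-regulating*. Under arbitrary switching among finitely many strongly connected, non-star networks, all non-autocratic trajectories approach one another exponentially. Long-run power thus reflects the network and not the initial self-estimates. Later work treated stochastic networks [5] and signed interactions [6].

The theorem of [4] assumes that self-confidence equals power exactly. That paper proposed inserting a function $\phi_i$ between the two, to represent traits such as arrogance or humility, and left the resulting problem open. Ye and Anderson [7] obtained equilibrium and convergence results for particular behavioural types on a constant network, and observed multiple attracting equilibria in simulations; see also the survey [8]. Askarzadeh *et al.* [9] allowed nonlinear reinforcement functions and self-loops in a one-step variant with a constant network. They gave sufficient conditions for stability and reported more complicated behaviour when these fail. To our knowledge, no necessary and sufficient condition for self-regulation under switching has been available.

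### A. Contributions of This Paper

Define the *sensitivity* of individual $i$ by $a_i(p)=p\phi_i'(p)/(1-\phi_i(p))$. The central condition is

$$
(1-p)\,a_i(p)+p\,a_j(q)\le1\qquad\text{for all } i\ne j,\quad p,q>0,\quad p+q<1. \tag{1}
$$

We consider personalities that are increasing $C^1$ bijections of $[0,1]$, and strongly connected networks that may have self-loops and whose centralities stay bounded away from zero. Theorem 4 shows that a group is self-regulating if and only if (1) holds and no constant network has a line segment of interior equilibria. The second requirement is automatic for analytic personalities. The theorem also shows that a chaotic periodic schedule exists if and only if (1) fails. For analytic personalities, a question about all switching sequences therefore reduces to a test on pairs of individuals.

Switching is essential to this dichotomy. On a constant network every trajectory approaches the set of equilibria (Theorem 1). Moreover, a group can forget its initial state on every constant network and still be chaotic under periodic switching (Example 3).

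The original model has no self-loops, and our sufficiency results cover it as a special case. Necessity of (1) does require self-loops (Remark 3). Without them, we prove that two strictly concave personalities, together with a third that is convex or strictly concave, already admit chaos (Theorem 5). The conclusion of [4] can thus be destroyed, within its own class of networks, by an arbitrarily small amount of arrogance.

### B. Structure of the Rest of the Paper

Section II sets out the model and the basic differential estimate. Section III treats constant topology, and Section IV contains the main results on dynamic topology. Section V gives examples, and Section VI concludes.

## II. Background and Problem Statement

Throughout, $n\ge3$. Let $\Delta$ be the probability simplex in $\mathbb R^n$, with vertices $e_1,\dots,e_n$ and relative interior $\Delta^\circ$. Put $\tilde\Delta=\Delta\setminus\{e_1,\dots,e_n\}$. The vector of ones is $\mathbf 1$, and $\operatorname{osc}(w)=\max_iw_i-\min_iw_i$. A vector written with three entries is padded with zeros.

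### A. The DeGroot-Friedkin Model with Personalities

The following assumption is in force throughout.

**Assumption 1.** Each personality $\phi_i:[0,1]\to[0,1]$ is continuously differentiable and strictly increasing, with $\phi_i(0)=0$ and $\phi_i(1)=1$.

We call $(\phi_1,\dots,\phi_n)$ the *group*. Individual $i$ is *accurate* if $\phi_i(p)=p$. The group is *analytic* if each $\phi_i$ is real analytic on $(0,1)$. On $[0,1)$ define

$$
g_i(p)=-\ln(1-\phi_i(p)),\qquad \psi_i(p)=p(1-\phi_i(p)),\qquad r_i(p)=\frac{1-\phi_i(p)}{1-p}.
$$

Then $a_i(p)=pg_i'(p)\ge0$.

Issue $s=0,1,\dots$ has an irreducible row-stochastic relative interaction matrix $C(s)$. Its normalised dominant left eigenvector $\gamma(s)\in\Delta^\circ$ is the *centrality vector*. As in [9], diagonal entries are permitted. They represent inertia that belongs to the issue, for instance when an individual takes part in only some rounds of discussion. The model of [1], [4] is the case of zero diagonals and accurate individuals.

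Given the social power $x(s)\in\tilde\Delta$, opinions are averaged using

$$
W(s)=X(s)+(I-X(s))C(s),\qquad X(s)=\operatorname{diag}[\phi_i(x_i(s))].
$$

This matrix is primitive, and $x(s+1)$ is its normalised dominant left eigenvector. Since $W-I=(I-X)(C-I)$, we obtain

$$
x(s+1)=F_{\gamma(s)}(x(s)),\qquad F_{\gamma,i}(x)=\frac{\gamma_ie^{g_i(x_i)}}{\sum_k\gamma_ke^{g_k(x_k)}}. \tag{2}
$$

In particular,

$$
\frac{1-F_{\gamma,i}(x)}{F_{\gamma,i}(x)}=\frac{1-\phi_i(x_i)}{\gamma_i}\sum_{k\ne i}\gamma_ke^{g_k(x_k)}\ \ge\ \frac{1-\gamma_i}{\gamma_i}\,(1-\phi_i(x_i)). \tag{3}
$$

We record three elementary properties.

**Property 1.** Formula (2) defines a map $\tilde\Delta\to\tilde\Delta$ for every $\gamma\in\tilde\Delta$. Its values lie in $\Delta^\circ$ if $\gamma\in\Delta^\circ$. If we also set $F_\gamma(e_i)=e_i$ whenever $\gamma_i>0$, then $F_\gamma(x)$ is jointly continuous wherever it is defined.

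For continuity at $e_i$, multiply the numerator and denominator in (2) by $1-\phi_i(x_i)$.

**Property 2.** A point $x\in\Delta^\circ$ is fixed by $F_\gamma$ if and only if $\gamma$ is proportional to $(\psi_i(x_i))_i$. Moreover, $(\ln\psi_i)'(p)=(1-a_i(p))/p$.

**Property 3.** Every $\gamma\in\Delta^\circ$ is the centrality vector of an irreducible row-stochastic matrix. If $\max_i\gamma_i<1/2$, the matrix can be chosen with zero diagonal and positive off-diagonal entries.

*Proof.* For the first claim take $\mathbf 1\gamma^\top$. In the second case, $\gamma$ lies in the relative interior of the polytope $\{\gamma\in\Delta:\max_i\gamma_i\le1/2\}$, whose vertices are the points $(e_i+e_j)/2$, $i<j$. Write $\gamma$ as a convex combination of these with positive weights $w_{ij}=w_{ji}$, and put $c_{ij}=w_{ij}/(2\gamma_i)$ for $i\ne j$. The rows sum to one and $\gamma_ic_{ij}=\gamma_jc_{ji}$. ∎

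Conversely, a zero diagonal forces $\max_i\gamma_i\le1/2$, with equality exactly for star graphs [1].

### B. The Self-Regulation Problem

A *schedule* is a sequence $C(s)$ as above with $\inf_{s,i}\gamma_i(s)>0$. This includes arbitrary switching among finitely many matrices.

**Definition 1.** A schedule is *forgetful* if $\|x(s)-y(s)\|_1\to0$ for any two trajectories of (2) starting in $\tilde\Delta$. The group is *self-regulating* if every schedule is forgetful.

**Definition 2.** For a periodic schedule, let $M$ be the composition of the maps (2) over one period.

- The schedule is *bistable* if there are two disjoint nonempty compact subsets of $\Delta$, each mapped by $M$ into its own interior relative to $\Delta$.
- The schedule is *chaotic* if there are disjoint compact sets $K_0,K_1\subset\tilde\Delta$ such that, for every binary sequence $(\omega_m)_{m\ge0}$, some $x$ satisfies $M^m(x)\in K_{\omega_m}$ for all $m$.

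Either property excludes forgetfulness. The second is a topological horseshoe, and it gives $M$ topological entropy at least $\ln2$.

**Definition 3.** Let $\tau_{ij}(p,q)=(1-p)a_i(p)+pa_j(q)$. The group is *compatible* if (1) holds, and *strictly compatible* if (1) always holds strictly. It is *degenerate* if some $F_\gamma$, $\gamma\in\Delta^\circ$, fixes every point of a nontrivial line segment in $\Delta^\circ$.

**Objective.** Characterise the self-regulating groups, and determine what switching can do to the other groups.

### C. Contraction Analysis in Hilbert's Metric

Hilbert's projective metric [10] on $\Delta^\circ$ is $d(x,y)=\operatorname{osc}(\ln x-\ln y)$. It satisfies $|x_k-y_k|\le(e^{d(x,y)}-1)x_k$ for every $k$. Since also $|x_i-y_i|\le\sum_{k\ne i}|x_k-y_k|$, we have

$$
\|x-y\|_1\le2\,(e^{d(x,y)}-1)\,(1-\max_ix_i). \tag{4}
$$

Let $\pi_i(v)=e^{v_i}/\sum_ke^{v_k}$ and $G_i(v)=g_i(\pi_i(v))$. Then $F_\gamma(\pi(v))=\pi(\ln\gamma+G(v))$, so the network acts by a translation in the coordinates $v$. The Jacobian of $G$ at a point with $\pi(v)=x$ is the matrix $H(x)$ given by

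$$
(H(x)w)_i=a_i(x_i)\,(w_i-x^\top w).
$$

For accurate individuals this is the transformed Jacobian of [4], where its independence of the network was observed and its $1$-norm was bounded. We use the oscillation seminorm instead.

**Lemma 1.** Let $z\in\Delta^\circ$ and $\tau(z)=\max_{i\ne j}\tau_{ij}(z_i,z_j)$. Then $\operatorname{osc}(H(z)u)\le\tau(z)\operatorname{osc}(u)$ for all $u$. If $\tau(z)\le1$ and $\operatorname{osc}(H(z)u)=\operatorname{osc}(u)>0$, then one of the following holds:

- (A) for some $i\ne j$, we have $a_i(z_i)=a_j(z_j)=1$ and $u_i-u_j=\operatorname{osc}(u)$;
- (B) for some $i$, we have $a_i(z_i)>0$ and $u\in\mathbb Re_i+\mathbb R\mathbf 1$.

*Proof.* Abbreviate $a_k=a_k(z_k)$. Take a pair of indices attaining $\operatorname{osc}(Hu)$, labelled so that $a_i\ge a_j$. Then

$$
(Hu)_i-(Hu)_j=(a_i-a_j)\sum_{k\ne i}z_k(u_i-u_k)+a_j(u_i-u_j).
$$

The coefficients of the differences are nonnegative and sum to $\tau_{ij}(z_i,z_j)$. This proves the bound.

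In the equality case $\tau_{ij}=1$, and all differences with a positive coefficient take the same value $\pm\operatorname{osc}(u)$. If $a_i=a_j$, this gives (A), after exchanging $i$ and $j$ if necessary. If $a_i>a_j$, all the $u_k$ with $k\ne i$ are equal, which gives (B). ∎

Put $w=\ln y-\ln x$ and $z(t)=\pi(\ln x+tw)$. Integration along this path, as is standard in contraction analysis [11], gives

$$
d(F_\gamma(x),F_\gamma(y))\le\int_0^1\operatorname{osc}(H(z(t))w)\,dt\le d(x,y)\max_{0\le t\le1}\tau(z(t)). \tag{5}
$$

## III. Convergence Analysis for Constant $C$

We first show that personality alone cannot cause oscillation. Define

$$
V_\gamma(x)=\sum_i\int_0^{x_i}\ln\frac{\psi_i(p)}{\gamma_i}\,dp=\sum_ix_i\ln\frac{x_i}{\gamma_i}-1-\sum_i\int_0^{x_i}g_i(p)\,dp .
$$

For accurate individuals this is Halder's potential [12], up to a constant. Changing $\gamma$ adds a linear function, so the convexity of $V_\gamma$ does not depend on the network. The proof below uses the concave-convex descent argument of [13] and the convergence argument of [14].

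**Theorem 1.**

(i) Under a constant schedule, every trajectory approaches the set of fixed points. If the group is analytic, every trajectory converges.

(ii) Suppose that $\phi_i'(1)>0$ for all $i$. Then every constant schedule is forgetful if and only if $V_\gamma$ is strictly convex on $\Delta^\circ$.

*Proof.* (i) Let $x\in\Delta^\circ$ and $x^+=F_\gamma(x)$. Monotonicity gives $\int_{x_i}^{x_i^+}g_i\ge g_i(x_i)(x_i^+-x_i)$. Using (2) and Pinsker's inequality, we obtain

$$
V_\gamma(x)-V_\gamma(x^+)\ge\sum_ix_i\ln\frac{x_i}{x_i^+}\ge\tfrac12\|x-x^+\|_1^2. \tag{6}
$$

If all limit points of a trajectory are vertices, its increments tend to zero by continuity, and it converges to one vertex. Otherwise it has a limit point $x^*\in\Delta^\circ$, by Property 1. Then $\varepsilon_s=V_\gamma(x(s))-V_\gamma(x^*)$ decreases to zero. By (6) the increments tend to zero, so every limit point is fixed.

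In the analytic case, the Łojasiewicz inequality (see [14]) gives $c>0$ and $\theta\in(0,1)$ such that $|V_\gamma(x)-V_\gamma(x^*)|^\theta\le c\|\nabla V_\gamma(x)\|$ near $x^*$. Here the gradient is taken along $\Delta$. It is the projection of $\ln x-\ln x^+$, so its norm is $O(\|x-x^+\|_1)$ near $x^*$.

If some $\varepsilon_s$ vanishes, the trajectory is stationary from then on. Otherwise, while $x(s)$ is near $x^*$,

$$
\varepsilon_s^{1-\theta}-\varepsilon_{s+1}^{1-\theta}\ge(1-\theta)\varepsilon_s^{-\theta}(\varepsilon_s-\varepsilon_{s+1})\ge c'\|x(s+1)-x(s)\|_1
$$

for a constant $c'>0$. Sum this from a time when $x(s)$ is sufficiently close to $x^*$. The trajectory then stays near $x^*$ and has finite length, so it converges.

(ii) Suppose that strict convexity fails. Then there are distinct $x,y\in\Delta^\circ$ such that $V_\gamma(y)$ is at most the value at $y$ of the tangent plane at $x$. Choose $\gamma$ so that $x$ is fixed. Then $x$ is critical, and $V_\gamma(y)\le V_\gamma(x)$. Either $y$ is also fixed, or the potential along its trajectory falls strictly below $V_\gamma(x)$. In neither case does that trajectory converge to $x$.

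Now suppose that $V_\gamma$ is strictly convex on $\Delta^\circ$. Since $\phi_i'(1)>0$, it is continuous and convex on $\Delta$. At a boundary point other than a vertex, its derivative towards the barycentre is $-\infty$, so no such point is a minimiser. It follows that the minimiser is unique. If a trajectory has an interior limit point, that point is critical and hence is the minimiser, and the trajectory converges to it.

The remaining case is $x(s)\to e_i$. By (3),

$$
\frac{1-x_i(s+1)}{1-x_i(s)}\to\lambda_i:=\phi_i'(1)\frac{1-\gamma_i}{\gamma_i},
$$

so $\lambda_i\le1$. For $\mu\in\Delta$ with $\mu_i=0$, the derivative of $V_\gamma$ at $e_i$ in the direction $\mu-e_i$ is

$$
\sum_{k\ne i}\mu_k\ln\frac{\mu_k}{\gamma_k}+\ln\frac{\gamma_i}{\phi_i'(1)}\ge-\ln\lambda_i\ge0 .
$$

Thus $e_i$ is the minimiser in this case too. ∎

## IV. Dynamic Relative Interaction Topology

### A. Convergence for Arbitrary Switching

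Since (1) permits equality, one issue need not reduce distances strictly. For a nondegenerate group, two issues do.

**Lemma 2.** Suppose that the group is compatible and nondegenerate. For all $\gamma,\gamma'\in\Delta^\circ$ and distinct $x,y\in\Delta^\circ$,

$$
d\big(F_{\gamma'}(F_\gamma(x)),F_{\gamma'}(F_\gamma(y))\big)<d(x,y).
$$

*Proof.* Take $w$ and $z(t)$ as in (5), and put $z^+(t)=F_\gamma(z(t))$ and $w^+(t)=H(z(t))w$. The left side is at most $\int_0^1\operatorname{osc}(H(z^+(t))w^+(t))\,dt$. If the claim fails, Lemma 1 and continuity give

$$
\operatorname{osc}(H(z^+(t))w^+(t))=\operatorname{osc}(w^+(t))=\operatorname{osc}(w)>0\qquad\text{for all }t.
$$

Each of the pairs $(z(t),w)$ and $(z^+(t),w^+(t))$ therefore satisfies (A) or (B).

For given $i,j$, the set of $t$ at which $(z(t),w)$ satisfies (A) is closed. Suppose that it contains an open interval. On that interval $\dot z_i=z_i(w_i-z^\top w)>0$, and similarly $\dot z_j<0$. Hence, for $t$ in the interval, $a_i\equiv1$ near $z_i(t)$ and $a_j\equiv1$ near $z_j(t)$. By Property 2, $\psi_i$ and $\psi_j$ are constant near these points. A single map then fixes $z(t)+\epsilon(e_i-e_j)$ for all small $\epsilon$, contrary to nondegeneracy.

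The same argument applies to $(z^+(t),w^+(t))$, because $\dot z_i^+=z_i^+(w_i^+-(z^+)^\top w^+)$. A finite union of closed sets with empty interior is nowhere dense. So there is an open interval on which both pairs satisfy (B).

On that interval $w$ is a nonzero multiple of some $e_i$ modulo $\mathbf 1$, and $i$ is unique because $n\ge3$. The $i$th entry of $H(z)e_i$ is $a_i(z_i)(1-z_i)>0$, while each other entry is $-a_k(z_k)z_i\le0$. By (B) for the second pair, $n-1$ of these entries are equal. As $n\ge3$, they must be the entries with $k\ne i$. Since $\operatorname{osc}(H(z)e_i)=1$, we conclude that $H(z)e_i=e_i$ modulo $\mathbf 1$.

Consequently $\frac{d}{dt}(\ln\psi_k(z_k(t)))_k=w-H(z)w=0$ modulo $\mathbf 1$. By Property 2, a single map fixes all these points $z(t)$. They form a nontrivial segment of a line through $e_i$, again contrary to nondegeneracy. ∎

**Theorem 2.** Suppose that the group is compatible.

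(i) No periodic schedule is chaotic.

(ii) If the group is nondegenerate, it is self-regulating.

(iii) If it is strictly compatible and the schedule satisfies $\sup_s\gamma_i(s)<\phi_i'(1)/(1+\phi_i'(1))$ for all $i$, then any two trajectories starting in $\tilde\Delta$ approach one another exponentially.

*Proof.* Trajectories from $\tilde\Delta$ lie in $\Delta^\circ$ for $s\ge1$. By (5), the distance $d_s=d(x(s),y(s))$ between two of them is nonincreasing.

(i) Suppose that a schedule is chaotic. For each binary sequence $\omega$ with $\omega_0=0$, choose a point $x_\omega$ realising it. Two different sequences place the corresponding orbits in different sets $K_0,K_1$ at some iterate $m\ge1$. By (4), their Hilbert distance at that iterate exceeds a fixed positive number. The same lower bound therefore holds at the first iterate. The points $M(x_\omega)$ thus form an infinite uniformly separated subset of the compact set $M(K_0)\subset\Delta^\circ$, which is impossible.

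(ii) Let $d_\infty=\lim d_s$. If $d_\infty=0$, or if $\max_ix_i(s)\to1$, the conclusion follows from (4). Suppose that neither holds.

Along a subsequence, $x(s)$ stays away from the vertices. Along it, $x(s+1)$ stays in a compact subset of $\Delta^\circ$. So does $y(s+1)$, since $d_{s+1}\le d_1$. Pass to a further subsequence on which $x(s+1)$, $y(s+1)$, $\gamma(s+1)$ and $\gamma(s+2)$ converge in $\Delta^\circ$. The two limiting states have distance $d_\infty>0$ both before and after the two limiting maps are applied. This contradicts Lemma 2.

(iii) Put $c_i=\inf_s(1-\gamma_i(s))/\gamma_i(s)$, so that $c_i\phi_i'(1)>1$. By (3),

$$
1-x_i(s+1)\ge L_i(1-x_i(s)),\qquad L_i(\nu)=\frac{c_i(1-\phi_i(1-\nu))}{1+c_i(1-\phi_i(1-\nu))}.
$$

The function $L_i$ is increasing, with $L_i(0)=0$ and $L_i'(0)>1$. Hence $\{x:\max_ix_i\le1-\nu\}$ is invariant for all small $\nu>0$. It follows that $x(s)$, $s\ge1$, stays in a compact set $K\subset\Delta^\circ$.

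The paths used in (5) stay within Hilbert distance $d_1$ of $K$. This larger set is also compact in $\Delta^\circ$, so $\tau\le\kappa$ on it for some $\kappa<1$. Therefore $d_{s+1}\le\kappa d_s$, and (4) completes the proof. ∎

### B. Periodically Varying Topology

Failure of a contraction estimate in one metric does not usually imply instability. We now show that it does here. We first allow centrality vectors on the boundary of $\Delta$, which make the dynamics one-dimensional, and then perturb them into $\Delta^\circ$.

Let $\ell(t)=1/(1+e^{-t})$. Parametrise the edges of $\Delta$ by $E_{ij}(t)=\ell(t)e_i+\ell(-t)e_j$, and write $D_{ij}^c$ for the map $F_\gamma$ with $\gamma=E_{ij}(c)$. Then

$$
D_{ij}^c(x)=E_{ij}\big(c+g_i(x_i)-g_j(x_j)\big). \tag{7}
$$

The function $h_i(t)=g_i(\ell(t))$ increases strictly from $0$ to $\infty$. If $L$ is a Lipschitz constant of $\phi_i$, then $1-\phi_i(\ell(t))\le Le^{-t}$, so $h_i(t)\ge t-\ln L$. Hence

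$$
\limsup_{t\to\infty}h_i'(t)\ge1,\qquad\limsup_{t\to\infty}\,[h_i(t)-h_i(t-\lambda)]\ge\lambda\quad\text{for every }\lambda>0. \tag{8}
$$

If $\gamma$ has support $\{1,2,3\}$, then

$$
z(t):=F_\gamma(E_{12}(t))\ \text{ is proportional to }\ \big(\gamma_1e^{h_1(t)},\ \gamma_2e^{h_2(-t)},\ \gamma_3\big). \tag{9}
$$

In particular $z_1$ is strictly increasing and $z_2$ is strictly decreasing.

For $0<\eta<1$, put $B_\eta=\{x\in\Delta:x_1+x_2\ge1-\eta\}$. The function $T(x)=\ln(x_1/x_2)$ is continuous from $B_\eta$ to $[-\infty,\infty]$.

The next lemma is a standard crossing argument for topological horseshoes [15], applied to a perturbed one-dimensional map in the spirit of [16].

**Lemma 3.** Let $M_0$ be a finite composition of maps $F_\gamma$, $\gamma\in\tilde\Delta$, the last of which is some $D_{12}^c$. Write $M_0(E_{12}(t))=E_{12}(m(t))$. Suppose that there are $t_-<t_0<t_+$ with

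$$
m(t_-)>t_+,\qquad m(t_0)<t_-,\qquad m(t_+)>t_+ .
$$

Then every periodic schedule whose centrality vectors are sufficiently close to those in $M_0$ is chaotic.

*Proof.* Let $Q=\{x\in B_\eta:t_-\le T(x)\le t_+\}$, a compact subset of $\tilde\Delta$. As $\eta\to0$, its slice $\{T=t\}$ shrinks to $E_{12}(t)$. Choose $\eta$ small, and then choose the perturbation small. By Property 1, the perturbed period map $M$ satisfies:

- $M(Q)\subset B_\eta$;
- $T\circ M>t_+$ on the slices $T=t_\pm$;
- $T\circ M<t_-$ on the slice $T=t_0$.

Let $K_0$ and $K_1$ be the parts of $Q\cap M^{-1}(Q)$ on which $T\le t_0$ and $T\ge t_0$, respectively. They are compact, and they are disjoint by the third property.

Call a path in $Q$ *crossing* if it joins the two end slices. Such a path has a subpath in $\{T\le t_0\}$ joining the slices $t_-$ and $t_0$, and a subpath in $\{T\ge t_0\}$ joining the slices $t_0$ and $t_+$. Along each, $T\circ M$ passes from one side of $[t_-,t_+]$ to the other. So every crossing path has a subpath in $K_0$, and another in $K_1$, whose images under $M$ are crossing.

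Given $\omega$, start from the crossing path $E_{12}([t_-,t_+])$ and apply this repeatedly, choosing $K_{\omega_0},K_{\omega_1},\dots$ in turn. This gives nested compact parameter intervals. Any point of their intersection has the required itinerary. ∎

**Theorem 3.** Suppose that the group is not compatible. Then there is a bistable schedule of period two, and a chaotic periodic schedule using at most six matrices. Both properties persist under small perturbations of the matrices.

*Proof.* Relabel so that $\tau_{12}(p,q)>1$ for some $p,q>0$ with $p+q<1$.

*Part 1: Two issues that amplify.* By (8), there is $t_0$ with $h_1'(t_0)\tau_{12}(p,q)>1$. Choose $\gamma$ in (9) so that $z(t_0)=(p,q,1-p-q)$. The map $A=D_{12}^c\circ F_\gamma$ sends $E_{12}(t)$ to $E_{12}(f(t))$, where

$$
f(t)=c+g_1(z_1(t))-g_2(z_2(t))
$$

is strictly increasing. Choose $c$ so that $f(t_0)=t_0$.

By (9), $\dot z_i=z_i(w_i-z^\top w)$ with $w=(h_1'(t),-h_2'(-t),0)$. Therefore

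$$
f'(t_0)=h_1'(t_0)\,\tau_{12}(p,q)+h_2'(-t_0)\,\tau_{21}(q,p)>1 .
$$

So there is $\delta>0$ with $f(t)>t$ on $(t_0,t_0+\delta]$ and $f(t)<t$ on $[t_0-\delta,t_0)$. Since $f$ is increasing, for each fixed $t\ne t_0$ and all large $N$,

$$
f^N(t)>t_0+\delta\ \text{ if } t>t_0,\qquad f^N(t)<t_0-\delta\ \text{ if } t<t_0. \tag{10}
$$

*Part 2: Bistability.* Consider the disjoint compact sets

$$
U_+=\{x\in B_\eta:T(x)\ge t_0+\delta\},\qquad U_-=\{x\in B_\eta:T(x)\le t_0-\delta\}.
$$

Both centrality vectors in $A$ have positive first and second entries. So Property 1 applies on all of $B_\eta$, including $e_1$ and $e_2$, and $A$ maps $B_\eta$ into the closed edge joining these vertices.

On the part of $U_+$ in that edge, $T\circ A\ge f(t_0+\delta)>t_0+\delta$. The corresponding inequality holds for $U_-$. By compactness, for small $\eta$ the map $A$ sends each $U_\pm$ into its own interior. This remains true for all nearby centrality vectors in $\Delta^\circ$, and Property 3 realises these by matrices.

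*Part 3: Four issues that fold.* For $\mu>0$ put $Z_\mu(t)=e^{h_1(t)}+\mu e^{h_2(-t)}$. Since $h_2$ is strictly increasing, at most one value of $\mu$ makes $Z_\mu$ constant on a given interval. There are only countably many intervals with rational endpoints. So we can fix $\mu$ such that $Z=Z_\mu$ is constant on no interval. As $Z(t)\to\infty$ when $t\to\pm\infty$, it attains a minimum value $Z_*$.

The first issue is $D_{12}^{c_1}$. It sends $E_{12}(t)$ to $E_{12}(S(t))$, where $S(t)=c_1+h_1(t)-h_2(-t)$ is strictly increasing. Choose $c_1$ so that $Z(S(t_0))=Z_*$. By the choice of $\mu$, there are $t_-\in[t_0-\delta,t_0)$, $t_+\in(t_0,t_0+\delta]$ and $\lambda>0$ with

$$
\ln Z(S(t_\pm))\ge\ln Z_*+\lambda .
$$

The second issue has centrality vector proportional to $(1,\mu,e^K)$, and the third is $D_{13}^0$. By (7) and (9), the resulting state is $E_{13}(R(t))$, where

$$
R(t)=g_1\!\left(\frac{e^{h_1(S(t))}}{Z(S(t))+e^K}\right)-h_3\big(K-\ln Z(S(t))\big).
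$$

At each of $t_-,t_0,t_+$, the first term tends to zero as $K\to\infty$. Hence

$$
R(t_\pm)-R(t_0)\ge h_3(K-\ln Z_*)-h_3(K-\ln Z_*-\lambda)-o(1).
$$

By (8), we can fix $K$ so that both differences are positive.

The fourth issue is $D_{12}^{c_2}$. It gives the state $E_{12}(\rho(t))$ with $\rho(t)=c_2+h_1(R(t))$. Choose $c_2$ so that

$$
\rho(t_0)<t_0<\min\{\rho(t_-),\rho(t_+)\}.
$$

*Part 4: Chaos.* Follow these four issues by $N$ repetitions of $A$. The induced edge map is $m=f^N\circ\rho$. By (10), it satisfies the hypothesis of Lemma 3 for large $N$. At most six centrality vectors occur. Perturb them into $\Delta^\circ$ and apply Property 3.

Persistence follows because the centrality vector of an irreducible stochastic matrix depends continuously on the matrix. ∎

**Remark 1 (Why the estimate is exact).** The gain $\tau_{12}$ is attained by a disturbance to individual 1 alone. After one issue that disturbance has spread, so a constant network need not attain the gain again. By (8), an intervening issue dominated by individual 1 returns the disturbance to that individual with almost no loss. Alternating the two issues turns any violation of (1) into instability.

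### C. Characterisation of Self-Regulating Groups

We can now state the main result.

**Theorem 4.** Let $n\ge3$, let Assumption 1 hold, and permit self-loops.

(i) A group is self-regulating if and only if it is compatible and nondegenerate.

(ii) A group admits a chaotic periodic schedule if and only if it is not compatible.

(iii) Analytic groups and strictly compatible groups are nondegenerate. For a nondegenerate group, self-regulation is equivalent to (1), and also to forgetfulness of every schedule of period two.

*Proof.* A degenerate group has a constant schedule with several interior fixed points, so it is not self-regulating. With Theorems 2 and 3, this proves (i), (ii) and the second sentence of (iii).

If the group is strictly compatible, (5) shows that each $F_\gamma$ has at most one interior fixed point.

Suppose that the group is analytic and that $F_\gamma$ fixes a nontrivial interior segment. By analytic continuation, it fixes the whole open chord of $\Delta^\circ$ containing that segment. Since $n\ge3$, at least one endpoint of the chord is not a vertex. By continuity this boundary point is fixed, which contradicts $F_\gamma(\tilde\Delta)\subset\Delta^\circ$. ∎

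The criterion is especially simple when somebody in the group is accurate.

**Corollary 1.** If every $r_i$ is nondecreasing, in particular if every $\phi_i$ is convex, then the group is self-regulating. Forgetting is then exponential under arbitrary switching among finitely many zero-diagonal non-star matrices. Conversely, in a self-regulating group with at least one accurate member, every $r_i$ is nondecreasing.

*Proof.* Since $(\ln r_i)'(p)=1/(1-p)-a_i(p)/p$, the function $r_i$ is nondecreasing exactly when $a_i(p)\le p/(1-p)$. If this holds for all $i$, then $\tau_{ij}(p,q)\le p/(1-q)<1$. Moreover $\phi_i'(1)=\lim_{p\to1}r_i(p)\ge1$. Theorems 4 and 2(iii) give the first two claims.

Conversely, let $j$ be accurate. Letting $q\uparrow1-p$ in (1) gives $(1-p)a_i(p)+(1-p)\le1$ for all $i\ne j$, which is the required bound. ∎

**Remark 2.** With all individuals accurate, Corollary 1 recovers the exponential forgetting theorem of [4]. It also shows that underestimating one's power does not suffice. The inequality $\phi_i(p)\le p$ says only that $r_i\ge1$, whereas the criterion concerns the monotonicity of $r_i$.

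### D. Networks Without Self-Loops

The schedules in Theorem 3 may give an individual centrality above $1/2$, which requires a self-loop. For concave personalities, a different construction stays within the networks of [4].

**Theorem 5.** Suppose that two individuals have strictly concave personalities, and that a third has a convex or strictly concave personality. Then there is a chaotic periodic schedule using at most five matrices, all irreducible, non-star and with zero diagonal.

*Proof.* Label the three individuals so that $\phi_1(\frac12)\ge\phi_2(\frac12)\ge\phi_3(\frac12)$. Then $\phi_1$ and $\phi_2$ are strictly concave, so $r_1$ and $r_2$ decrease strictly from the value $1$. On its own edge, $D_{ij}^0$ induces the strictly increasing map

$$
f_{ij}(t)=h_i(t)-h_j(-t)=t+\ln r_j(\ell(-t))-\ln r_i(\ell(t)).
$$

The function $f_{12}(t)-t$ is strictly increasing, negative near $-\infty$ and nonnegative at $0$. It therefore has a unique zero $t^*\le0$. Iterates of $f_{12}$ tend to $+\infty$ from points above $t^*$, and to $-\infty$ from points below it.

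Also, $f_{23}(t)>t$ for all $t>0$. If $\phi_3$ is convex, this holds because $r_3\ge1$. Otherwise it follows from $r_3(\ell(-t))>r_3(\frac12)\ge r_2(\frac12)>r_2(\ell(t))$. So iterates of $f_{23}$ tend to $+\infty$ from every positive point.

We build one period in three stages.

*Stage 1.* Use $\gamma=(\epsilon,\frac12-\epsilon,\frac12)$ and then $D_{13}^0$. With $z(t)$ as in (9), this sends $E_{12}(t)$ to $E_{13}(R(t))$, where $R=g_1(z_1)-g_3(z_3)$. Fix $\epsilon>0$ small enough that $R(0)<0$. We have $R(t)\to\infty$ as $t\to\infty$, and $R(t)\to0$ as $t\to-\infty$. So there are $t_-<0<t_+$ with $R(t_\pm)>R(0)$.

*Stage 2.* Apply $D_{12}^0$, then $D_{23}^0$ a total of $N+1$ times, and then $D_{12}^0$. By (7), the state is $E_{12}(\rho(t))$, where

$$
\rho(t)=-h_2\Big(f_{23}^N\big(h_2(-h_1(R(t)))\big)\Big).
$$

This is a strictly increasing function of $R(t)$. Because $h_2>0$, it tends to $-\infty$ as $N\to\infty$. So we can fix $N$ and a number $c<t^*$ with

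$$
\rho(0)<c<\min\{\rho(t_-),\rho(t_+)\}.
$$

*Stage 3.* Use $\gamma^\theta=(\frac12,\frac{1-\theta}2,\frac\theta2)$ and then $D_{12}^0$. This induces a strictly increasing edge map $\chi_\theta$, continuous in $\theta\in[0,1]$. We have $\chi_0(c)=f_{12}^2(c)<t^*$. For $\theta=1$, individual 2 has zero power after the first of these issues, so $\chi_1(c)>0\ge t^*$. Choose $\theta$ with $\chi_\theta(c)=t^*$.

The image of $0$ now lies below $t^*$, and the images of $t_\pm$ lie above it. After sufficiently many further applications of $D_{12}^0$, Lemma 3 applies with $t_0=0$.

All five centrality vectors used have entries at most $1/2$. Moving them slightly towards $\mathbf 1/n$ makes all entries positive and less than $1/2$. Property 3 then supplies the required matrices. ∎

**Remark 3 (The role of self-loops).** If only zero-diagonal matrices are allowed, (1) is not necessary for forgetting, because some power levels become unreachable. Give everybody a personality $\phi$ obtained from $p^2$ by a uniformly small modification on $[0.8,0.9]$. Make it steep enough at one point to violate (1).

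Since $\gamma_i\le1/2$, inequality (3) gives $x_i(s+1)\le1/(2-\phi(x_i(s)))$. The increasing function $1/(2-\phi(p))$ is less than $p$ on $[0.7,1)$. Every trajectory from $\tilde\Delta$ therefore eventually satisfies $\max_ix_i\le0.7$. From then on it is a trajectory of the convex group with personality $p^2$, which is self-regulating.

## V. Examples

**Example 1 (Arbitrarily slight arrogance).** Let $\phi_i(p)=p+\epsilon_ip(1-p)$ with $|\epsilon_i|<1$. If all $\epsilon_i\le0$, the group is self-regulating by Corollary 1. If at least two of the $\epsilon_i$ are positive, Theorem 5 gives a chaotic periodic schedule without self-loops. The schedule and its period depend on the $\epsilon_i$. The accurate group of [4] lies on the boundary of both regions.

**Example 2 (Humility can offset one arrogant individual).** Suppose that individual $i$ multiplies the odds of its power by $\alpha_i>0$, so that

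$$
\phi_i(p)=\frac{\alpha_ip}{1-p+\alpha_ip}.
$$

Then $a_i(p)=\phi_i(p)/(1-p)$ is increasing, and $\sup_q\tau_{ij}(p,q)=\phi_i(p)+\phi_j(1-p)$. This is at most one exactly when $\alpha_i\alpha_j\le1$. By Theorem 4, the group is self-regulating if and only if $\alpha_i\alpha_j\le1$ for all $i\ne j$. It tolerates at most one arrogant member, and only if every other member is humble by at least the same factor.

**Example 3 (Constant networks do not detect the instability).** Define the personalities by

$$
a_i(p)=\frac{p^{100}}{1-p}+b_i(p),\qquad\phi_i(p)=1-\exp\Big(-\int_0^p\frac{a_i(u)}u\,du\Big).
$$

Here $b_i=0$ for $i\ge3$, and $b_1,b_2$ are continuous functions such that:

- $0\le b_1\le1.7=b_1(0.55)$, with support in $[0.5,0.6]$;
- $0\le b_2\le0.5=b_2(0.07)$, with support in $[0.05,0.1]$.

Each $1-\phi_i$ is $1-p$ times a positive $C^1$ function on $[0,1]$. Thus Assumption 1 holds and $\phi_i'(1)>0$. Since $\tau_{12}(0.55,0.07)>0.765+0.275>1$, the group admits bistable and chaotic schedules.

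Nevertheless, every constant schedule is forgetful. Fix $x\in\Delta^\circ$, and give the zero-sum vectors the norm $\|\xi\|_x^2=\sum_i\xi_i^2/x_i$. In this norm the coordinate functionals have Gram matrix $\operatorname{diag}(x)-xx^\top$. The Hessian form of $V_\gamma$ is

$$
\|\xi\|_x^2-\sum_i\frac{x_i^{100}\,\xi_i^2}{x_i(1-x_i)}-\sum_{i=1}^2\frac{b_i(x_i)\,\xi_i^2}{x_i}.
$$

The first sum is at most $\big(\sum_ix_i^{100}\big)\|\xi\|_x^2$, and $\sum_ix_i^{100}<1$. If $\max_ix_i>0.95$, the second sum vanishes, so the form is positive definite.

Otherwise the first sum is at most $0.95^{99}\|\xi\|_x^2\le0.01\|\xi\|_x^2$. The second is at most $\Lambda\|\xi\|_x^2$, where $\Lambda$ is the largest eigenvalue of the Gram matrix of the two functionals $\xi\mapsto\sqrt{b_i(x_i)/x_i}\,\xi_i$. Its diagonal entries are at most $0.85$ and $0.5$. The square of its off-diagonal entry is $b_1(x_1)b_2(x_2)x_1x_2\le0.051$. Since $(0.97-0.85)(0.97-0.5)>0.051$, we have $\Lambda<0.97$. The form is again positive definite, and Theorem 1(ii) applies.

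## VI. Conclusion

For personalities satisfying Assumption 1, and with self-loops permitted, the pairwise inequality (1) decides whether a nondegenerate group is self-regulating. When the inequality holds, initial social power is forgotten under every schedule. When it fails, two alternating networks can preserve an initial advantage permanently, and a longer periodic schedule is chaotic. For two strictly concave individuals in an otherwise accurate group, chaos occurs even without self-loops.

Three questions remain open. We have not found an exact criterion for arbitrary personalities when only zero-diagonal matrices are allowed, and Remark 3 shows that one would have to account for the reachable states. We have not shown that chaotic motion can attract a set of initial conditions of positive measure. It is also natural to ask whether a pairwise criterion survives when individuals remain attached to their initial opinions.
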